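# On the shape of the basic cluster in Kikuchi's natural iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypercube approximation, the natural iteration method is known to lower the cluster variation free energy at every step for $d\le 3$, and it has been seen to oscillate for $d=4$. We ask whether this threshold belongs to the dimension or to the shape of the cluster. Our basic clusters are the translates of the set of lattice points in one rational convex polytope. We call the method monotone if it never raises the free energy, for any homogeneous Hamiltonian supported on these clusters. We determine which polygons, which tetrahedra and which centrally symmetric polytopes give a monotone method at all large sizes. Monotonicity can fail already in the plane, where a convex cluster of 20 sites has a cycle of period two for a suitable Hamiltonian. Among centrally symmetric shapes, only boxes pass the test for $d=3$, and none does for $d\ge4$. Without the symmetry there is no threshold: in every dimension, certain weighted simplices give a monotone method at every size.

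## I. Introduction

The cluster variation method (CVM) replaces the entropy of a lattice system by an integer combination of the entropies of chosen basic clusters and of their intersections [1, 2, 3]. The resulting free energy also underlies generalized belief propagation [4]. The choice of clusters is left to the user, and clusters of more than twenty sites, of various shapes, can now be treated numerically [5].

The oldest algorithm designed to minimize this free energy is Kikuchi's natural iteration method (NIM) [6]. Pretti [7] proved that each step lowers the free energy if the positive subcluster coefficients can be allocated to larger subclusters with negative coefficients. Heskes, Albers and Kappen [8] had given a closely related condition, which can be tested by linear programming for each given set of clusters. Pretti verified his condition for several plaquettes, for two hierarchies of planar strips, and for the $d$-dimensional hypercube when $d\le3$. For $d=4$ he observed oscillations. These examples suggest that the dimension decides the matter, but they involve few shapes. We know of no earlier classification of the shapes for which the free energy decreases.

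In this article we study this question when the basic clusters are the translates of one convex cluster and the system is homogeneous. To each rational polytope $P$ we attach a positive integer $\Lambda(P)$, which depends only on its facet normals. If $\Lambda(P)=1$, the NIM is monotone for every dilate of $P$. If $\Lambda(P)\ge2$, it is not monotone for any large dilate. If $\Lambda(P)\ge3$, every large dilate has a cycle of period two for some Ising Hamiltonian, in general with multispin couplings. We prove the following.

- For a polygon, $\Lambda=\max(1,N)$, where $N$ counts the lattice bases in which the normals meet all four open quadrants.
- For a tetrahedron, $\Lambda$ is the number of maximal lattice-free tetrahedra with the same normals, up to lattice translations.
- Among centrally symmetric polytopes the hypercube has the smallest $\Lambda$, so that $\Lambda\ge3$ for all of them when $d\ge4$. For $d=3$, only boxes have $\Lambda=1$ in this class.
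- In every dimension there is a simplex with $\Lambda=1$. Its entropy expansion is governed by the Thue–Morse sequence.

The starting point is that the CVM coefficients of a convex cluster come from the Betti numbers of a lattice ideal [11, 12]. Free resolutions have been used before to shorten inclusion–exclusion formulas, for instance in reliability theory [14]. In the plane, the list of nonzero terms that we need is the one found by Peeva and Sturmfels for lattice ideals of codimension two [13]. We include a direct derivation of it.

## II. The CVM free energy

We identify a Bravais lattice with $\mathbb Z^d$ and put on each site a variable with finitely many states. The basic clusters are the translates of a finite nonempty set $B$. A *cluster* is a nonempty intersection of basic clusters. The entropy coefficients satisfy [2]

$$\sum_{\alpha\supseteq T}a_\alpha=1 \tag{1}$$

for every cluster $T$. The same equation then holds for every nonempty subset $T$ of a basic cluster, because there is a smallest cluster containing $T$. Read as a downward recursion over all such subsets, Eq. (1) has a unique solution, which therefore vanishes outside the clusters.

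The variational parameter is a probability distribution $p(x)$ on the configurations $x$ of $B$, whose marginals on $T$ and $T+u$ agree whenever both sets lie in $B$. These distributions form a polytope $\Omega$, whose relative interior consists of the positive ones. No point group symmetry is imposed. Each cluster $\alpha$ has a marginal $p_\alpha$, with entropy $S_\alpha$. The free energy per site is

$$F[p]=\sum_x p(x)h(x)-S[p],\qquad S=\sum_{[\alpha]}a_\alpha S_\alpha . \tag{2}$$

The Hamiltonian $h$ is an arbitrary real function of $x$. Square brackets under a sum mean that one term is taken from each translation class.

## III. The natural iteration method

Let $c_T$ be the number of translates of $T$ contained in $B$. The NIM maps a positive $p\in\Omega$ to

$$\hat p(x)=e^{\lambda(x)-h(x)}\prod_{\alpha\subsetneq B}p_\alpha(x_\alpha)^{-a_\alpha/c_\alpha},$$

where the Lagrange term $\lambda$ is orthogonal to $\Omega$ and ensures $\hat p\in\Omega$. If $\nabla$ denotes the gradient along $\Omega$, this reads

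$$\nabla S_B[\hat p]=\nabla S_B[p]+\nabla F[p]. \tag{3}$$

There is a unique positive solution, since $S_B$ is strictly concave and has infinite slope at the boundary. Any positive $p$ is mapped to any prescribed positive $q$ by the Hamiltonian

$$h=\nabla S_B[q]-\nabla S_B[p]+\nabla S[p]. \tag{4}$$

Let $D_\alpha(q\|p)$ be the relative entropy of $q_\alpha$ with respect to $p_\alpha$. The difference $F[q]-F[p]-\nabla F[p]\cdot(q-p)$ equals $\sum_{[\alpha]}a_\alpha D_\alpha(q\|p)$. With Eq. (3) we recover the identity of Ref. [7],

$$F[\hat p]-F[p]=-D_B(p\|\hat p)-D_B(\hat p\|p)+\sum_{[\alpha]}a_\alpha D_\alpha(\hat p\|p). \tag{5}$$

We call the NIM *monotone* for $B$ if this is never positive, whatever the number of states, $h$ and $p$.

An *upper family* is a translation invariant set $\mathcal U$ of clusters that contains every cluster containing one of its members. We put

$$a(\mathcal U)=\sum_{[\alpha]:\,\alpha\in\mathcal U}a_\alpha,\qquad \Lambda(B)=\max_{\mathcal U}a(\mathcal U).$$

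The family of basic clusters shows that $\Lambda(B)\ge1$. By Hall's theorem, $\Lambda(B)=1$ is the homogeneous form of the allocation condition of Ref. [8], so part (i) below is essentially contained in Refs. [7, 8]. Sums over upper families also appear in the concavity criteria of Refs. [9, 10].

**Proposition (meaning of the index):**

(i) If $\Lambda(B)=1$, then always $F[\hat p]\le F[p]-D_B(p\|\hat p)$.

(ii) If $\Lambda(B)\ge2$, then $F[\hat p]>F[p]$ for some Ising Hamiltonian and some positive $p$.

(iii) If $\Lambda(B)\ge3$, the NIM has a cycle of period two for some Ising Hamiltonian.

In case (i) the free energy converges, the steps tend to zero and cycles are excluded. This is the sense in which convergence is established in Ref. [7].

**Proof:** (i) The quantity $D_\alpha=D_\alpha(\hat p\|p)$ is nonnegative, translation invariant and nondecreasing in $\alpha$. Hence $\mathcal U_s=\{\alpha:D_\alpha>s\}$ is an upper family, and

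$$\sum_{[\alpha]}a_\alpha D_\alpha=\int_0^{D_B}a(\mathcal U_s)\,ds\le D_B .$$

The claim follows from Eq. (5).

(ii) Let $a(\mathcal U)=\Lambda(B)$. For each class of clusters $\beta\notin\mathcal U$, take a uniformly random translate of the configuration that is $+$ exactly on $\beta+\ell\mathbb Z^d$, with $\ell$ large. Let $\mu$ be an equal mixture of these measures and of the all-minus configuration. Under $\mu$, a cluster can be entirely $+$ if and only if it lies in some $\beta\notin\mathcal U$, that is, if and only if it is not in $\mathcal U$.

Put $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_+$, where $\delta_+$ is concentrated on the all-plus configuration. For $p=\mu_\epsilon$ and $q=\mu_{1/2}$ we have $D_B(p\|q)\le\log2$. As $\epsilon\to0$, the divergence $D_\alpha(q\|p)$ equals $\frac12\log(1/\epsilon)+O(1)$ for $\alpha\in\mathcal U$ and stays bounded otherwise. With $\hat p=q$, the right side of Eq. (5) is therefore

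$$\tfrac12\,(\Lambda(B)-1)\log(1/\epsilon)+O(1),$$

which is positive for small $\epsilon$. Since $p$ and $q$ have the same support, it remains positive when both are mixed with the uniform distribution with the same small weight. Equation (4) then supplies $h$.

(iii) Let $\Psi=S-2S_B$. The Hamiltonians (4) for the steps $p\mapsto q$ and $q\mapsto p$ coincide if $\nabla\Psi[p]=\nabla\Psi[q]$. It is thus enough to show that $\nabla\Psi$ is not injective. We use a theorem of Ball [15]: a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at one point.

The correlations $\xi_T=\langle\prod_{i\in T}x_i\rangle$, one for each class of nonempty $T\subseteq B$, are affine coordinates on $\Omega$. Near the uniform distribution, $S_\alpha=\text{const}-\frac12\sum_{T\subseteq\alpha}\xi_T^2+O(\xi^3)$. By Eq. (1),

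$$\Psi=\text{const}+\sum_{[T]}\left(c_T-\tfrac12\right)\xi_T^2+O(\xi^3),$$

so $\Psi$ has a local minimum there. On the other hand,

$$\Psi[\mu_\epsilon]-\Psi[\mu_0]=(\Lambda(B)-2)\,\epsilon\log(1/\epsilon)+O(\epsilon).$$

Hence $\Psi$ is not convex on $\Omega$ nor, by continuity, on its relative interior. By Ball's theorem its gradient is not injective. ∎

## IV. The entropy of a convex cluster

A *shape* is a $d$-dimensional convex polytope $P$ with rational vertices. Let $n_1,\dots,n_m\in\mathbb Z^d$ be its primitive outer facet normals, and let $A$ be the matrix with these rows. For $g\in\mathbb Z^m$, ordered componentwise, put

$$Q(g)=\{y\in\mathbb Z^d:Ay\le g\}.$$

The nonempty sets of this form will be called *closed*. They are finite, and they include the single sites and the nonempty sets $tP\cap\mathbb Z^d$. For a finite nonempty $T$, let $g_T$ be the componentwise maximum of $Ay$ over $y\in T$. The smallest closed set containing $T$ is $\overline T=Q(g_T)$.

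Let $\theta(g)$ be $1$ if $Q(g)\neq\emptyset$ and $0$ otherwise. With $e_J$ the indicator vector of $J$, we define

$$k(g)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\,\theta(g-e_J). \tag{6}$$

Only finitely many $g'\le g$ have $\theta(g')=1$, and telescoping gives $\sum_{g'\le g}k(g')=\theta(g)$. The function $\sum_{T:\,g_T=g}(-1)^{|T|-1}$ satisfies the same recursion, so it equals $k(g)$. Thus $k$ is supported on the vectors $g_C$ with $C$ closed. Writing $k(C)=k(g_C)$, we have

$$k(C)=\sum_{T:\,\overline T=C}(-1)^{|T|-1},\qquad \sum_{C'\subseteq C}k(C')=1, \tag{7}$$

where $C'$ runs over closed sets.

These numbers have an algebraic meaning. Grade $R=\mathbb C[z_1,\dots,z_m]$ by $\mathbb Z^m/A\mathbb Z^d$, and let $I$ be the lattice ideal, spanned by the differences of monomials of equal degree. Then $R/I$ has Hilbert function $\theta$ and a finite minimal graded free resolution

$$\cdots\to E_2\to E_1\to E_0=R .$$

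The number of basis elements of $E_i$ in degree $[g]$ is [11, 12]

$$\beta_{i,g}=\dim\tilde H_{i-1}(K_g),\qquad K_g=\{J:\theta(g-e_J)=1\}. \tag{8}$$

Hence $k(g)=\sum_i(-1)^i\beta_{i,g}$. In particular, only finitely many translation classes of closed sets have $k(C)\ne0$.

A *lower family* is a translation invariant set $\mathcal L$ of closed sets that contains every closed subset of its members. We put

$$k(\mathcal L)=\sum_{[C]:\,C\in\mathcal L}k(C),\qquad\Lambda(P)=\max_{\mathcal L}k(\mathcal L).$$

Finally, for $B=Q(r)$ we write $B\ominus T=\bigcap_{u\in T}(B-u)=Q(r-g_T)$.

**Theorem 1 (entropy expansion):** For every nonempty $B=Q(r)$, with $S_\emptyset=0$,

$$S=\sum_{[C]}k(C)\,S_{B\ominus C}, \tag{9}$$

and $\Lambda(B)\le\Lambda(P)$. Equality holds if, whenever $k(C)\ne0$, each inequality defining $Q(r-g_C)$ is an equality at some point of that set. This is the case for $B=tP\cap\mathbb Z^d$ with $t$ sufficiently large.

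**Proof:** Let $T$ be finite and nonempty. We have $T\subseteq B\ominus C$ if and only if $C\subseteq B\ominus T$. The set $B\ominus T$ is closed if $T$ lies in a basic cluster, and is empty otherwise. By Eq. (7), the numbers $\sum_{C:\,B\ominus C=\alpha}k(C)$ solve Eq. (1). They therefore equal $a_\alpha$, which proves Eq. (9).

For an upper family $\mathcal U$, the closed sets $C$ with $B\ominus C\in\mathcal U$ form a lower family with the same sum. This gives $\Lambda(B)\le\Lambda(P)$.

Under the additional hypothesis, $k(C)\ne0$ implies $g_{B\ominus C}=r-g_C$. For such $C$, the inclusion $B\ominus C\subseteq B\ominus C'$ then forces $C'\subseteq C$. Given $\mathcal L$, let $\mathcal U$ be generated by the clusters $B\ominus C$ with $C\in\mathcal L$ and $k(C)\ne0$. The lower family associated with $\mathcal U$ lies in $\mathcal L$ and contains all these $C$. Hence $a(\mathcal U)=k(\mathcal L)$.

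For the last claim, write $P=\{y:Ay\le r^0\}$, so that $r=\lfloor tr^0\rfloor$. Fix $C$ and a point $y$ in the relative interior of the $i$-th facet of $P$. Since $n_i$ is primitive, the $i$-th bounding hyperplane of $Q(r-g_C)$ contains a lattice point within a bounded distance of $ty$. For large $t$ this point satisfies the other inequalities, whose slack at $ty$ grows linearly. Only finitely many classes $[C]$ have to be considered. ∎

We shall also need a sum rule.

**Lemma:** Let $W\ne\{0\}$ be either $\mathbb R^d$ or an intersection of hyperplanes $n_i^\perp$ for which $-n_i$ is also a normal. Then the sum of $k(C)$ over the classes having a representative in $W$ is zero.

**Proof:** The set $C_s=W\cap Q(s,\dots,s)$ is closed. It consists of the lattice points in the $s$-th dilate of a polytope of full dimension in $W$. Each of the classes in question has $|C_s|(1+o(1))$ members inside $C_s$ as $s\to\infty$, and the other classes have none. Divide $\sum_{C\subseteq C_s}k(C)=1$ by $|C_s|$ and take the limit. ∎

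## V. Some classes of shapes

### A. Polygons

A basis $(u,v)$ of $\mathbb Z^2$ is *critical* if the points $(n_i\cdot u,\,n_i\cdot v)$ meet all four open quadrants. Let $N$ be the number of critical bases, up to order and signs. The corresponding parallelograms $\{0,u,v,u+v\}$ are the syzygy quadrangles of Ref. [13], to which the list in the next theorem and the tree structure in its proof are due.

**Theorem 2 (polygons):** For every planar shape, $\Lambda(P)=\max(1,N)$. If $N\ge1$, the classes with $k(C)\ne0$ are one site, $N+3$ pairs, $2N+2$ triples and the $N$ critical parallelograms, and $k(C)=(-1)^{|C|-1}$ for each of them.

**Proof:** We first show that every nonempty subset of a critical parallelogram is closed. In the coordinates of the basis, any lattice point $y$ lies in a closed quadrant pointing outward from a corner of the unit square. A normal in the corresponding open quadrant is maximized on the square at that corner only, and it is strictly larger at $y$ unless $y$ is the corner. This proves the assertion. Each critical parallelogram thus has $k=-1$, so $N$ is finite.

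In the first sum of Eq. (7), group the sets $T$ by their convex hull, as for the free sets of a convex geometry [16]. The terms cancel unless the hull has no lattice points other than its vertices. What remains are sites, primitive segments, unimodular triangles and unimodular parallelograms.

Their translation classes are described by the Farey tessellation. Its vertices $\pm u$ correspond to the segments, and its edges $\{\pm u,\pm v\}$, which are the bases, correspond to the parallelograms. Each face $\{\pm u,\pm v,\pm(u+v)\}$ corresponds to the two triangles $\{0,u,u+v\}$ and $\{0,v,u+v\}$. The dual graph is a tree. An edge has two *sides*, spanned by the vectors in the cones of $(u,v)$ and of $(u,-v)$.

Call the side $(u,v)$ *reducible* if the normals miss at least one of the open quadrants $(+,-)$ and $(-,+)$. An edge is critical exactly when neither side is reducible. A normal with strictly opposite signs on $(u,u+v)$, or on $(u+v,v)$, has the same signs on $(u,v)$. Hence every side contained in a reducible side is reducible.

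Suppose that $(u,v)$ is reducible, say with $(+,-)$ missed. Then $n_i\cdot u\le\max(0,n_i\cdot(u+v))$ for all $i$, so $u$ lies in the closure of $\{0,u+v\}$. The terms of Eq. (7) then cancel in two pairs,

$$\{0,u+v\}\leftrightarrow\{0,u,u+v\},\qquad\{0,v,u+v\}\leftrightarrow\{0,u,v,u+v\}. \tag{10}$$

A *core* is a finite nonempty set of faces, connected in the dual tree, all of whose outward sides are reducible. Apply Eq. (10) to each face outside a core, together with its edge facing the core and the opposite vertex. This uses each outside vertex, and each edge not interior to the core, exactly once. Only the site and the vertices, faces and interior edges of the core survive.

We claim that there is a core with $N+1$ faces, and hence $N+3$ vertices.

Let $N\ge1$. An edge on the dual path between two critical edges is critical, since each of its sides contains a side of a critical edge. So the critical edges form a subtree, whose nodes are $N+1$ faces. A boundary edge of this set is not critical, and its inward side contains a side of a critical edge. Its outward side is therefore reducible, and we have a core. All surviving sets lie in critical parallelograms and are closed, which gives the stated list.

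Let $N=0$. Start at any face, and cross an edge whenever the side beyond it is not reducible. The side behind is then reducible, so the cones entered are strictly nested. Each contains a direction $n_i^\perp$ in its interior. But the shortest lattice vector interior to such nested unimodular cones grows without bound. The walk therefore stops, at a face that is a core.

Now let $\mathcal L$ be a lower family. Let $s\le N+1$ be the number of faces of the core for which at least one of the two triangles has its closure in $\mathcal L$. If $s=0$, then $k(\mathcal L)\le1$. Otherwise these faces have at least $s+2$ vertices, whose segments have their closures in $\mathcal L$. Thus

$$k(\mathcal L)\le1-(s+2)+2s\le N .$$

For $N\ge1$, the closed sets with at most three points give $1-(N+3)+(2N+2)=N$. ∎

Every triangle has $N=0$. For a centrally symmetric polygon, a side is reducible exactly when no direction $n_i^\perp$ passes through the interior of its cone. All these directions are therefore vertices of the core, and

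$$N\ge m/2-3. \tag{11}$$

Large centrally symmetric polygons with ten or more edges are thus never monotone.

Four edges are already enough for a failure. Consider

$$B=\{y\in\mathbb Z^2:\ 0\le 2y_1+y_2\le9,\ \ 0\le 2y_2-y_1\le9\}. \tag{12}$$

The critical bases are the Farey edges separating the directions $(2,1)$ and $(-1,2)$. They are $\{(1,0),(1,1)\}$, $\{(1,0),(0,1)\}$ and $\{(0,1),(-1,1)\}$, so $N=3$.

In the coordinates $X=2y_1+y_2$ and $Y=2y_2-y_1$, the lattice is $Y\equiv2X\pmod5$, and $B$ has 20 sites. The three parallelograms have width at most 5 in both coordinates. Each rectangle $B\ominus C$ in Eq. (9) therefore spans at least five consecutive values of $X$ and of $Y$, and has a lattice point on each side. Theorem 1 gives $\Lambda(B)=3$, so this planar cluster admits a cycle of period two.

### B. Tetrahedra

Let $d=3$ and $m=4$. A tetrahedron $\{y\in\mathbb R^3:Ay\le g\}$ is *maximal lattice-free* if it has no interior lattice point but has one in the relative interior of each facet. Let $\tau$ be the number of these tetrahedra up to lattice translations. We have $\tau\ge1$, since we may take $g-(1,1,1,1)$ maximal among the vectors with $\theta=0$.

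**Theorem 3 (tetrahedra):** For every tetrahedral shape, $\Lambda(P)=\tau$.

**Proof:** The vector $g$ defines a maximal lattice-free tetrahedron exactly when $K_g$ consists of all proper subsets of $\{1,2,3,4\}$. Then $k(g)=-1$. For every larger $g'$ the complex $K_{g'}$ is the full simplex, and $k(g')=0$. The sum of $k$ over all classes is zero by the Lemma. Removing the closed sets that contain such a $Q(g)$ therefore leaves a lower family with sum $\tau$.

Conversely, a complex on four vertices has no homology above degree two. It has homology in degree two only if it is the boundary of the simplex. By Eq. (8), $E_4=0$ and $E_3$ has rank $\tau$, so the kernel of $E_2\to E_1$ has rank $\tau$.

Given $\mathcal L$, select the basis elements whose degree has a representative $g\le g_C$ with $C\in\mathcal L$. Say $j$ are selected in $E_1$ and $l$ in $E_2$. Then $k(\mathcal L)\le1-j+l$, which is at most 1 if $l=0$. Suppose $l>0$. The differentials preserve degrees, so the $l$ elements are mapped into the span of the $j$ elements, and $j\ge1$. Their image has rank at least $l-\tau$. It lies in the kernel of the nonzero map $R^j\to R$, which has rank $j-1$. Hence $1-j+l\le\tau$. ∎

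Suppose that the normals generate $\mathbb Z^3$, and write $\sum_iw_in_i=0$ with positive integers $w_i$ having no common factor. Then $g\mapsto w\cdot g$ identifies the classes $[g]$ with $\mathbb Z$. Moreover $\theta(g)=1$ exactly when $w\cdot g$ lies in the additive semigroup $H\ni0$ generated by the $w_i$ (compare Ref. [17]). So $\tau$ counts the integers $f\notin H$ with $f+w_i\in H$ for all $i$. This is the type of $H$, which equals one exactly for the symmetric numerical semigroups [18].

### C. Centrally symmetric clusters in $d$ dimensions

We call $P$ a *box* if its normals are the vectors of a basis of $\mathbb Z^d$ and their opposites. Put

$$\Lambda_d=\max_{j\ \mathrm{even}}\binom{d-1}{j},$$

which equals $1,1,1,3,6,10$ for $d=1,\dots,6$. When the normals form a unimodular system, the resolutions attached to symmetric shapes are those of Ref. [19]. The following argument needs no such assumption.

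**Theorem 4 (centrally symmetric shapes):** Let $P$ be a centrally symmetric shape.

(i) $\Lambda(P)\ge\Lambda_d$, with equality for boxes. In particular, $\Lambda(P)\ge3$ if $d\ge4$.

(ii) For $d=3$, $\Lambda(P)=1$ if and only if $P$ is a box.

**Proof:** For a set $J$ of normals, let $\mathcal L_J$ be the lower family of closed sets on which every normal in $J$ is constant. If $J$ spans $\mathbb R^d$, these are the single sites. Together with the Lemma, this gives

$$k(\mathcal L_J)=\begin{cases}1&\text{if }J\text{ spans }\mathbb R^d,\\0&\text{otherwise.}\end{cases} \tag{13}$$

(i) Fix independent normals $n_1,\dots,n_d$, and prescribe $i$ of them. By Eq. (13) and inclusion–exclusion, the classes on which exactly these $i$ are nonconstant contribute $(-1)^i$ in total. Let $\mathcal L^j$ consist of the closed sets on which at most $j$ of the $d$ normals are nonconstant. It is a lower family, and

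$$k(\mathcal L^j)=\sum_{i\le j}(-1)^i\binom di=(-1)^j\binom{d-1}j .$$

This proves the inequality.

For a box, Eq. (6) factorizes over the coordinates. The classes with $k\ne0$ are the unit cubes, one for each set of axes, with $k=(-1)^{\dim}$. We must then maximize an Euler characteristic over the simplicial complexes on $d$ vertices, a classical problem [20]. Since $k(\mathcal L\cup\mathcal L')+k(\mathcal L\cap\mathcal L')=k(\mathcal L)+k(\mathcal L')$, the union of all maximizing families of cubes is maximizing. It is invariant under permutations of the axes, so it consists of the cubes of dimension at most some $j$. Hence $\Lambda=\Lambda_d$.

(ii) Suppose first that there is a normal $n_4$ not parallel to any of $n_1,n_2,n_3$. At least three of the four triples of these normals span $\mathbb R^3$. By Eq. (13) and inclusion–exclusion, $\bigcup_{i\le4}\mathcal L_{\{n_i\}}$ has sum equal to the number of spanning triples minus one. Thus $\Lambda(P)\ge2$.

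Otherwise $P$ is a parallelepiped. Use $n_i\cdot y$ as coordinates. The lattice becomes a sublattice $\Gamma\subseteq\mathbb Z^3$ on which each coordinate takes all integer values, and the closed sets are cut out by bounds on the coordinates. If $\Gamma$ has a basis along the axes, then $\Gamma=\mathbb Z^3$ and $P$ is a box. Assume it has none. We modify the family $\mathcal L^2$, whose sum is 1, in one of two ways.

Suppose that the intersection of $\Gamma$ with some coordinate plane has no basis along the axes. The closed sets in that plane are those of a parallelogram, with the same values of $k$ by Eq. (7). The two axes are vertices of the core and are not joined by a Farey edge, so $N\ge1$. Remove from $\mathcal L^2$ the sets containing a translate of one of these critical parallelograms. All the removed sets are parallel to the plane, and by Theorem 2 they contribute $-N$. The remaining lower family has sum $1+N\ge2$.

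Suppose instead that all three planar lattices have bases along the axes, and let $\ell_i$ be the spacing of $\Gamma$ on the $i$-th axis. The layer at height 0 is $\ell_1\mathbb Z\times\ell_2\mathbb Z$. The layer at height 1 is its shift by some $(s_1,s_2)$ with $0\le s_i<\ell_i$. If an $s_i$ vanished, this layer would meet a coordinate plane. That would force $\ell_3=1$ and give $\Gamma$ a basis along the axes. Hence $0<s_i<\ell_i$.

The four points

$$v=(s_1-\epsilon_1\ell_1,\ s_2-\epsilon_2\ell_2,\ 1),\qquad\epsilon_1,\epsilon_2\in\{0,1\},$$

are the corners of a rectangle lying over the origin. Inspection of the coordinate bounds shows that each pair $\{0,v\}$ is closed. So are each side $\{v,v'\}$ of the rectangle and the triples $\pm\{0,v,v'\}$. Outside $\mathcal L^2$ we have thus found four classes of pairs, with $k=-1$, and eight classes of triples, with $k=1$. Adding them to $\mathcal L^2$ gives a lower family with sum $1-4+8=5$. ∎

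### D. Weighted simplices in $d$ dimensions

For the hypercube, subclusters of equal codimension are incomparable, so terms of one sign can accumulate in an upper family. We now choose a shape whose subclusters form a chain up to translation. Given positive integers $w_1=1,w_2,\dots,w_d$, put

$$B_t=\Big\{y\in\mathbb Z^d:\ y_i\ge0,\ \sum_iw_iy_i\le t\Big\}.$$

Let $S_t$ denote the entropy of $B_t$, which is zero for $t<0$.

**Theorem 5 (monotone clusters in every dimension):** For the basic cluster $B_t$, with $t\ge0$ an integer,

$$S=\sum_{j\ge0}k_jS_{t-j},\qquad\sum_jk_jz^j=\prod_{i=1}^d(1-z^{w_i}). \tag{14}$$

The index of this shape is the largest coefficient of $\prod_{i\ge2}(1-z^{w_i})$. For $w=(1,1,2,4,\dots,2^{d-2})$ the NIM is monotone, for all $d\ge2$ and all $t$.

**Proof:** The normals are $w$ and the opposites of the $d$ unit vectors. If $g_0$ is the bound for $w$, then $Q(g)$ is a translate of $B_j$ with $j=g_0+\sum_iw_ig_i$. It is nonempty exactly when $j\ge0$, so $\theta$ has generating function $1/(1-z)$. Equation (6) multiplies this by $(1-z)\prod_i(1-z^{w_i})$. Since $B_t\ominus B_j=B_{t-j}$, Eq. (9) gives Eq. (14).

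The classes of closed sets form the chain $B_0\subset B_1\subset\cdots$, so the lower families are its initial segments. Their sums are the partial sums of the $k_j$, that is, the coefficients of $\prod_{i\ge2}(1-z^{w_i})$. For the stated weights this product is

$$\sum_{0\le j<2^{d-1}}(-1)^{\sigma(j)}z^j,$$

where $\sigma(j)$ is the sum of the binary digits of $j$. Its coefficients are the Thue–Morse signs. Hence $\Lambda(P)=1$, and Theorem 1 and the Proposition apply. ∎

Every finite set fits in a translate of $B_t$ for large $t$. These clusters therefore accommodate every homogeneous interaction of finite range, in every dimension.

Smaller weights also work. For the Fibonacci weights $1,1,2,3,5,\dots$, the coefficients of $\prod_{i\ge2}(1-z^{w_i})$ lie in $\{-1,0,1\}$ by a theorem of Zhao [21]. In four dimensions this gives

$$S=S_t-2S_{t-1}+S_{t-3}+S_{t-4}-2S_{t-6}+S_{t-7},$$

with partial sums $1,-1,-1,0,1,1,-1,0$. Here $B_3$ has 14 sites and contains a bond in each direction, while $B_7$ contains the whole unit hypercube.

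**Table I.** The index of some shapes. The NIM is monotone at all large sizes exactly when $\Lambda=1$.

| $d$ | shape | normals or weights | $\Lambda$ |
|---|---|---|---|
| 2 | triangle | arbitrary | 1 |
| 2 | hexagon | $\pm(1,0),\pm(0,1),\pm(1,1)$ | 1 |
| 2 | octagon | those of the hexagon and $\pm(1,-1)$ | 1 |
| 2 | decagon | those of the octagon and $\pm(2,1)$ | 2 |
| 2 | tilted square | $\pm(2,1),\pm(-1,2)$ | 3 |
| 3 | tetrahedron | $H=\langle5,6,7,8\rangle$ | 1 |
| 3 | tetrahedron | $H=\langle4,5,6,7\rangle$ | 3 |
| 3, 4, 5 | box | $\pm$ a lattice basis | 1, 3, 6 |
| $\ge2$ | weighted simplex | $w=(1,1,2,\dots,2^{d-2})$ | 1 |

## VI. Conclusions

We have expressed the CVM entropy of a convex cluster through the syzygies of a lattice ideal, and reduced the monotonicity of the NIM for large clusters to one integer determined by the facet normals. The threshold $d\le3$ found by Pretti for the hypercube cannot be improved by any centrally symmetric shape, and in three dimensions boxes are the only such shapes that reach it. The dimension alone, however, neither guarantees nor prevents monotonicity. The planar cluster (12) admits a cycle, whereas the simplices of Theorem 5 are monotone in every dimension.

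The positive results hold at every size. The negative ones hold for large dilates, or under the explicit hypothesis of Theorem 1, and they use specially chosen Hamiltonians. They do not decide the behavior of a particular model, such as the nearest neighbor Ising ferromagnet. We have not treated approximations with several translation classes of basic clusters, nor classified all shapes for $d\ge3$. For $d=3$, Theorems 3 and 4 suggest that $\Lambda(P)=1$ exactly when $R/I$ is Gorenstein, but we have not proved this in general.
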